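# A converse theorem for Generalised Riccati Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order reduction of the generalised Riccati difference equation rests on an identity which shows that the subspace where two solutions coincide never loses dimension. This paper asks which other recursions have this property. We prove that a monotone map on the real positive definite matrices that sends rank-one differences to differences of rank at most one either has totally ordered range or is a Riccati operator. Neither continuity nor injectivity is assumed, so singular closed-loop matrices are covered. For maps between positive semidefinite cones whose values at positive definite matrices are not totally ordered, these two properties and continuity from above at singular matrices characterise the generalised Riccati operators with positive semidefinite Popov matrix. If monotonicity is replaced by continuity, on any connected open set of symmetric matrices, the map is up to sign a Riccati operator with possibly indefinite weights, unless its range lies on countably many lines.

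## 1 Introduction

Consider the discrete-time system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, and the quadratic index

$$
\sum_{t=0}^{T-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}^{\top}\Pi\begin{bmatrix}x_t\\u_t\end{bmatrix}+x_T^\top Px_T,\qquad \Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\ge0,\quad P\ge0 .
$$

Its minimum is $x_0^\top X_0x_0$, where $X_t$ obeys the Generalised Riccati Difference Equation (GRDE) $X_t=\mathcal R(X_{t+1})$ with $X_T=P$, see [14]. Here

$$
\mathcal R(X)=A^\top XA-(A^\top XB+S)(R+B^\top XB)^\dagger(B^\top XA+S^\top)+Q \tag{1}
$$

is the *generalised Riccati operator* of the Popov triple $\Sigma=(A,B,\Pi)$, and $\dagger$ denotes the Moore–Penrose pseudo-inverse.

Ferrante and Ntogramatzidis [1] showed that a solution of the GRDE agrees after at most $n$ steps with any solution of the constrained algebraic equation, along the nilpotent part of the closed loop. Related reductions are in [2, 3, 13]. The mechanism is the identity

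$$
\mathcal R(X)-\mathcal R(Y)=A_Y^\top(X-Y)A_X, \tag{2}
$$

in which $A_X$ and $A_Y$ are closed-loop matrices. It shows that the subspace along which two solutions coincide cannot lose dimension from one step to the next. The same fact underlies the Chandrasekhar algorithms [9].

The purpose of this paper is to find out which recursions $X_t=\Phi(X_{t+1})$ behave in this way. We only use the weakest instance of the property:

**(C)** if $\operatorname{rank}(X-Y)\le1$, then $\operatorname{rank}(\Phi(X)-\Phi(Y))\le1$.

Recursions that come from dynamic programming are also monotone:

**(M)** if $X\le Y$, then $\Phi(X)\le\Phi(Y)$.

We show that a map on the positive definite cone satisfying (C) and (M) is a Riccati operator as soon as it takes two values that are incomparable in the semidefinite order (Theorem 4.1). Thus a linear system and a quadratic cost can be recovered from hypotheses that mention neither. If the map acts between the closed cones and is also continuous from above at singular matrices, it is exactly of the form (1) with $\Pi\ge0$, pseudo-inverse included (Theorem 5.1). Finally, (M) can be traded for continuity on any connected open domain. Unless the range lies on countably many lines, one then obtains, up to sign, a Riccati operator with possibly indefinite weights (Theorem 6.1).

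The closest earlier results belong to the geometry of matrices, which began with Hua's study of bijections preserving rank-one differences [4]. Bijectivity was removed by Huang and Šemrl [5] and, for real symmetric matrices, by Legiša [7]. In those papers the map is defined on the whole space and a rank-one difference may not collapse to zero. Order embeddings of matrix domains, which are necessarily injective, are treated in [10, 15]. Neretin [12] characterised possibly non-injective linear-fractional maps between balls of complex rectangular matrices, in particular by a differential form of (C). Mori and Šemrl [11] classified the maps satisfying (C) on $2\times2$ complex Hermitian matrices with no further assumption. They ask about larger sizes, and leave open the three-dimensional Minkowski space, that is, the real $2\times2$ case.

Theorems 4.1 and 6.1 treat the real problem in every size, for monotone and for continuous maps. They allow differences to collapse, and so they identify the Riccati operators with a singular closed loop of rank at least two. A singular closed loop is the situation in which the reduction of [1] has something to remove. From [11] we borrow two devices: working with the rank-one projectors in $[0,I]$, and extending a local formula by an identity theorem.

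## 2 The generalised Riccati operator

We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the real symmetric, positive semidefinite and positive definite matrices. Order intervals are denoted by $[L,U]=\{X:L\le X\le U\}$ and $(L,U)=\{X:L<X<U\}$. A *chain* is a totally ordered set of matrices. Two matrices are *coherent* if their difference has rank at most one. A *line* always means a set $X+\mathbb R\,vv^\top$ with $v\ne0$.

We first record two results of linear algebra. The first is standard. The second is a version of the known description of linear maps preserving rank at most one [8].

**Lemma 2.1.**

1. *If $L\le U$ are coherent, then $[L,U]$ is the segment joining them, and hence a chain.*
2. *A matrix coherent with two distinct points of a line lies on that line.*
3. *If $X>0$ and $V$ has full column rank, then $X+VHV^\top>0$ if and only if $H>-(V^\top X^{-1}V)^{-1}$.*

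**Lemma 2.2.** *Let the entries of $q:\mathbb R^n\to\mathbb S^p$ be quadratic forms. Suppose that $\operatorname{rank}q(v)\le1$ on a non-empty open set, and that $q$ takes two linearly independent values. Then $q(v)=\theta A^\top vv^\top A$ for a sign $\theta$ and a matrix $A$ of rank at least two.*

*Proof:* The $2\times2$ minors of $q$ vanish identically. Hence some diagonal entry, say $q_{11}$, is non-zero, and $q_{11}q_{ij}=q_{1i}q_{1j}$. If $q_{11}$ were square-free, it would divide every $q_{1j}$, and we would have $q=q_{11}cc^\top$ with $c$ constant. This is excluded. Thus $q_{11}=\theta\lambda_1^2$ with $\lambda_1$ linear. It follows that $q_{1j}=\theta\lambda_1\lambda_j$ with $\lambda_j$ linear, and $q_{ij}=\theta\lambda_i\lambda_j$. ∎

It is convenient to let the state dimension change in one step. From now on $A\in\mathbb R^{n\times p}$, $B\in\mathbb R^{n\times m}$ and $\Pi\in\mathbb S^{p+m}$, so that (1) maps $\mathbb S^n$ to $\mathbb S^p$. We allow $m=0$, and assume $\Pi\ge0$ only where stated. As in [1], let

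$$
R_X=R+B^\top XB,\quad S_X=A^\top XB+S,\quad K_X=R_X^\dagger S_X^\top,\quad A_X=A-BK_X .
$$

Let also $M_X=\Pi+[A\;\;B]^\top X[A\;\;B]$.

**Lemma 2.3** (see [1, Lemma 4.3]). *Identity (2) holds whenever $\ker R_X\subseteq\ker S_X$ and $\ker R_Y\subseteq\ker S_Y$. If $\Pi\ge0$, then $\mathcal R$ maps $\mathbb S^n_+$ to $\mathbb S^p_+$, satisfies (C) and (M) there, and $\mathcal R(X+\varepsilon I)\to\mathcal R(X)$ as $\varepsilon\downarrow0$ for every $X\ge0$.*

*Proof:* The kernel condition gives $M_X\left[\begin{smallmatrix}I\\-K_X\end{smallmatrix}\right]=\left[\begin{smallmatrix}\mathcal R(X)\\0\end{smallmatrix}\right]$. Both sides of (2) therefore equal $[I\;\;-K_Y^\top](M_X-M_Y)\left[\begin{smallmatrix}I\\-K_X\end{smallmatrix}\right]$.

If $\Pi\ge0$ and $X\ge0$, then $M_X\ge0$. The kernel condition holds, and $x^\top\mathcal R(X)x$ is the minimum over $u$ of the form $M_X$ at $(x,u)$. This gives non-negativity, (M), and $\mathcal R(X)\le\mathcal R(X+\varepsilon I)\le\mathcal R(X)+\varepsilon A_X^\top A_X$. Property (C) follows from (2). ∎

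Riccati operators will first appear in another form. The *fractional map* with centre $X\in\mathbb S^n$ and data $C\in\mathbb S^p$, $A\in\mathbb R^{n\times p}$, $G\in\mathbb S^n$ is

$$
\mathcal F(X+H)=C+A^\top H(I+GH)^{-1}A .
$$

Its *rank* is the rank of $A$. Its *poles* are the points $X+H$ at which $I+GH$ is singular. Write $G=BJB^\top$, where $B$ has full column rank and $J$ is diagonal with entries $\pm1$. We associate with $\mathcal F$ the triple given by $A$, $B$ and

$$
Q=C-A^\top XA,\qquad S=-A^\top XB,\qquad R=J-B^\top XB. \tag{3}
$$

**Lemma 2.4.** *The poles of $\mathcal F$ are the points $Y$ at which $R_Y$ is singular. If $Y=X+H$ is not a pole, the following hold.*

1. *$\mathcal F(Y)=\mathcal R(Y)$ and $A_Y=(I+GH)^{-1}A$.*
2. *$\mathcal F$ is also the fractional map with centre $Y$ and data $\mathcal F(Y)$, $A_Y$, $G_Y=(I+GH)^{-1}G$. In particular,*
$$
\mathcal F(Y+tvv^\top)=\mathcal F(Y)+\frac{t}{1+t\,v^\top G_Yv}\,A_Y^\top vv^\top A_Y . \tag{4}
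$$
3. *If $A\neq0$, then $\mathcal F$ is determined among fractional maps by its values near $Y$ on the lines through $Y$.*

*Moreover, a composition of fractional maps agrees, where it is defined, with a fractional map.*

*Proof:* We have $R_Y=J+B^\top HB$ and $S_Y=A^\top HB$. Thus $\det(I+GH)=\det J\det R_Y$ and $(I+GH)^{-1}=I-BR_Y^{-1}B^\top H$. This proves the first claim and part 1.

Part 2 follows from (2) and $I+G(H+H')=(I+GH)(I+G_YH')$. In (4), the terms of first order in $t$ determine $A_Y$ up to sign, and those of second order then determine $G_Y$. This proves part 3.

For the last claim, centre the outer map at the image of the centre of the inner map. If the inner and outer maps have data $A_1,G_1$ and $A_2,G_2$, substitution gives the data $A_1A_2$ and $G_1+A_1G_2A_1^\top$. ∎

The next lemma will be used to enlarge a set on which a formula is known.

**Lemma 2.5.** *Let $\Phi$ satisfy (C), and let $Y$ be a point of its domain that is not a pole of $\mathcal F$. Let $A_Y^\top v_1$ and $A_Y^\top v_2$ be linearly independent. If $\Phi=\mathcal F$ at two points of each line $Y+\mathbb R\,v_iv_i^\top$, then $\Phi(Y)=\mathcal F(Y)$.*

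*Proof:* By (4) and Lemma 2.1(2), $\Phi(Y)$ lies on both lines $\mathcal F(Y)+\mathbb R\,A_Y^\top v_iv_i^\top A_Y$. These meet only at $\mathcal F(Y)$. ∎

## 3 Slices and the two-dimensional case

A map on $\mathbb S^n_{++}$ or $\mathbb S^n_+$ satisfying (C) and (M) will be called an *update map*. Equivalently, for all $X$ and $v$ there is a vector $w$, possibly zero, such that

$$
\Phi(X+vv^\top)=\Phi(X)+ww^\top .
$$

Let $X>0$ and let $V\in\mathbb R^{n\times2}$ be a basis matrix of a plane. The corresponding *slice* through $X$ is the set of positive definite matrices $X+VHV^\top$. By Lemma 2.1(3), the coordinate $H$ ranges over a translate of $\mathbb S^2_{++}$. We begin by showing that incomparability can always be detected on a slice.

**Lemma 3.1.** *If an update map $\Phi:\mathbb S^n_{++}\to\mathbb S^p$ takes two incomparable values, then it does so on some slice.*

*Proof:* Among the pairs $Y,Y'$ with incomparable images, choose one with $k=\operatorname{rank}(Y-Y')$ minimal. Simultaneous diagonalisation by congruence gives a matrix $Z>0$ and a grid

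$$
Z_{ab}=Z+\sum_{r\le a}u_ru_r^\top+\sum_{r\le b}v_rv_r^\top,\qquad 0\le a\le i,\quad 0\le b\le j,
$$

with $Y=Z_{i0}$, $Y'=Z_{0j}$ and $i+j=k$. By (M) we have $i,j\ge1$.

Every other node differs from both $Y$ and $Y'$ by a matrix of rank less than $k$. Its image is therefore comparable with both $\Phi(Y)$ and $\Phi(Y')$, and so lies below both or above both. The first case holds at $(0,0)$ and the second at $(i,j)$.

If $k>2$, some path along the edges of the grid joins these two nodes and avoids $(i,0)$ and $(0,j)$. Two consecutive nodes of this path are of different kinds. Then $\Phi(Y)$ and $\Phi(Y')$ lie between two coherent matrices, against Lemma 2.1(1). Hence $k=2$, and $Y,Y'$ lie on a slice. ∎

Let $\mathcal P$ be the set of rank-one orthogonal projectors in $\mathbb S^2$, which we identify with the real projective line. Case (b) of the following lemma is needed only in Section 6.

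**Lemma 3.2.** *Let $\phi:[0,I_2]\to\mathbb S^p$ satisfy (C) and one of the following conditions:*

*(a) $\phi$ is monotone and takes two incomparable values on $(0,I)$;*

*(b) $\phi$ is continuous, is not constant on $\mathcal P$, and $\operatorname{rank}(\phi(I)-\phi(0))=2$.*

*Then, for a sign $\theta$, the map $\theta\phi$ agrees on $(0,I)$ with a fractional map of rank two that has no poles there. In case (a), $\theta=1$.*

*Proof:* **Step 1: a functional equation.** We may assume $\phi(0)=0$. The matrix $D=\phi(I)$ has rank two; in case (a) this follows from (C) and Lemma 2.1(1). For $E\in\mathcal P$, write $E'=\phi(E)$. Both $E'$ and $D-E'$ have rank one, and their column spaces lie in that of $D$. By Lemma 2.1(2), there are real functions $a_E,b_F$ on $[0,1]$, for $E,F\in\mathcal P$, such that

$$
\phi(sE)=a_E(s)E',\qquad \phi\big(F+t(I-F)\big)=F'+b_F(t)(D-F').
$$

After a congruence, all these matrices are supported in the leading $2\times2$ block, and we identify them with that block. Changing the sign of $\phi$ in case (b) if necessary, we may take $D=\operatorname{diag}(1,\pm1)$. In case (a), $D=I$.

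Define $\delta(E,F)=-\det(F-E)$ and $\delta'(E,F)=-\det(F'-E')/\det D$. For $E=ee^\top$ and $F=ff^\top$ we have $\delta(E,F)=(\det[e\;\,f])^2$. Moreover,

$$
\det\big(F'+b(D-F')-aE'\big)=\big[\,b(1-a)-\delta'(E,F)\,a(1-b)\,\big]\det D, \tag{5}
$$

because both sides are affine in $a$ and in $b$ separately and agree for $a,b\in\{0,1\}$. Since $\det(D-cE')=(1-c)\det D$, the matrices $E'$ and $F'$ are proportional only when they are equal. Thus $\delta'(E,F)=0$ if and only if $E'=F'$.

For $0<s,t<1$ put $\sigma=s/(1-s)$, $\tau=t/(1-t)$ and

$$
\alpha_E(\sigma)=\frac{a_E(s)}{1-a_E(s)},\qquad \beta_F(\tau)=\frac{b_F(t)}{1-b_F(t)},
$$

with values in $\mathbb R\cup\{\infty\}$. Formula (5) for the identity map shows that $sE$ and $F+t(I-F)$ are coherent exactly when $\tau=\delta(E,F)\sigma$. Hence, for $E\ne F$ and every $\sigma>0$, property (C) gives

$$
\beta_F\big(\delta(E,F)\sigma\big)=\delta'(E,F)\,\alpha_E(\sigma)\qquad\text{if }E'\ne F', \tag{6}
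$$

$$
\alpha_E(\sigma)=\infty\quad\text{or}\quad\beta_F\big(\delta(E,F)\sigma\big)=0\qquad\text{if }E'=F'. \tag{7}
$$

Suppose that $E_i'\ne F_j'$ for $i,j\in\{1,2\}$. Four applications of (6) yield

$$
\alpha_{E_1}(\rho\sigma)=\rho'\,\alpha_{E_1}(\sigma),\qquad \rho=\frac{\delta(E_1,F_1)\,\delta(E_2,F_2)}{\delta(E_2,F_1)\,\delta(E_1,F_2)}, \tag{8}
$$

where $\rho'\ne0$ is the same expression in $\delta'$. Here $\rho=x^2$, where $x$ is a cross-ratio of the four points. If $E_1,F_1,F_2$ are fixed and distinct, $x$ is the projective coordinate of $E_2$ that equals $1,\infty,0$ at $E_1,F_1,F_2$.

**Step 2: no $\alpha_E$ takes the value $0$ or $\infty$.** Consider case (a), and let $Z\in(0,I)$. Each line through $Z$ meets $[0,I]$ in a segment from some $sE$ to some $F+t(I-F)$, with $0<s,t<1$ and $E\ne F$. By Lemma 2.1(2), different lines through $Z$ give different $E$ and different $F$.

Suppose that $\phi$ took one value $E_*$ at all but finitely many points of $\mathcal P$. For every $Z$ we could choose the line so that $E'=F'=E_*$. Then (7) and (M) would put $\phi(Z)$ in the chain $[0,E_*]\cup[E_*,D]$, contrary to (a).

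Consequently $\mathcal P$ splits into two infinite parts with disjoint images. Indeed, take an infinite fibre of $\phi$ and its complement or, if all fibres are finite, divide them into two infinite families. Given $E=E_1$, choose $F_1\ne F_2$ in the other part, and $E_2$ in the same part with $\rho\ne1$. By (8), the sets $\{\alpha_E=0\}$ and $\{\alpha_E=\infty\}$ are invariant under multiplication by $\rho^{\pm1}$. Since $\alpha_E$ is non-decreasing with values in $[0,\infty]$, each of them is empty or all of $(0,\infty)$.

If $\alpha_E\equiv\infty$, then $\phi$ maps $(0,I)$ into $[E',D]$. If $\alpha_E\equiv0$, then $\beta_{F_1}\equiv0$ and $\phi$ maps $(0,I)$ into $[0,F_1']$. Both conclusions contradict (a).

In case (b), given $E=E_1$, use continuity to choose $F_1\ne F_2$ with images different from $E'$. As $E_2$ varies near $E$, equation (8) holds and $\rho$ fills a neighbourhood of $1$. Again each of the two sets is empty or all of $(0,\infty)$. But $a_E$ passes continuously from $0$ to $1$. Hence both sets are empty, and $0<a_E<1$ on $(0,1)$.

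**Step 3: $\phi$ is projective on $\mathcal P$.** In both cases $0<\alpha_E<\infty$. As $\phi$ is not constant on $\mathcal P$, equation (6) shows that no $\beta_F$ takes the value zero. By (7), $\phi$ is injective on $\mathcal P$.

If $D$ were indefinite, which can happen only in case (b), $\phi$ would map the circle $\mathcal P$ continuously and injectively into the hyperbola $\{Y:\det Y=\det(D-Y)=0\}$. This is impossible. Thus $D=I$, $\phi(\mathcal P)\subseteq\mathcal P$ and $\delta'(E,F)=\delta(E',F')$.

Every $\rho>0$ now occurs in (8), so $\alpha_E/\alpha_E(1)$ is multiplicative. It is also monotone or continuous, and therefore $\alpha_E(\sigma)=c_E\sigma^\kappa$ with $c_E>0$. By (6), $\kappa$ does not depend on $E$.

Let $x$ be the cross-ratio of four distinct points and $x'$ that of their images. Then (8) gives $|x'|=|x|^\kappa$. Permuting the points gives $|1-x'|=|1-x|^\kappa$. For $x=1/2$ these equations force $x'=1/2$ and $\kappa=1$. They then give $x'=x$ for all $x$. Hence there is an invertible $2\times2$ matrix $W$ with

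$$
\phi(ee^\top)=\frac{W^\top ee^\top W}{\|W^\top e\|^2}\qquad\text{for }\|e\|=1 .
$$

**Step 4: the formula.** Equation (6) becomes

$$
\beta_F(\tau)=\frac{c_E(\det W)^2}{\|W^\top e\|^2\,\|W^\top f\|^2}\,\tau\qquad(E\ne F).
$$

Thus $c_E/\|W^\top e\|^2$ is constant, and we scale $W$ to make it equal to $1$. Consider the fractional map

$$
\mathcal F(Z)=W^\top Z\,(I-Z+WW^\top Z)^{-1}W .
$$

It has no poles in $[0,I]$. Indeed, $(I-Z+WW^\top Z)y=0$ implies $y^\top Z(I-Z)y+\|W^\top Zy\|^2=0$, so $Zy=0$ and then $y=0$.

We have $\mathcal F(I)=I$ and, by (4), $\mathcal F(sE)=\phi(sE)$. Equation (6) also holds for $\mathcal F$, so the two maps agree at the points $F+t(I-F)$ as well. They therefore agree on the boundary of $[0,I]$, and by Lemma 2.5 they agree on $(0,I)$. Undoing the normalisations completes the proof. ∎

**Proposition 3.1.** *An update map on $\mathbb S^2_{++}$ that takes two incomparable values is a fractional map of rank two with no poles in $\mathbb S^2_{++}$.*

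*Proof:* Apply Lemma 3.2(a), after an affine change of variable, on $[k^{-1}I,kI]$ for all large $k$. The resulting fractional maps coincide by Lemma 2.4(3). ∎

## 4 Update maps on the positive definite cone

In this section $\Phi:\mathbb S^n_{++}\to\mathbb S^p$ is an update map. A slice is *regular* if $\Phi$ takes two incomparable values on it. A point is *regular* if it lies on a regular slice. The remaining difficulty is that $\Phi$ may be constant along many lines and may send many slices to chains. The next lemma shows that, at a regular point, these collapses are described by the kernel of a single matrix.

**Lemma 4.1.** *Let $X$ be regular. There is a fractional map $\mathcal F$ of rank at least two, centred at $X$, that agrees with $\Phi$ at every positive definite matrix coherent with $X$. Its triple (3) satisfies $R\ge0$ and $R_Y>0$ for all $Y>0$.*

*Proof:* Call a plane regular if its slice through $X$ is regular, and fix one such plane $\mathcal V_0$. For $v$ in a regular plane, Proposition 3.1 and (4) give

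$$
\Phi(X+tvv^\top)-\Phi(X)=\frac{t}{1+t\gamma(v)}\,q(v),\qquad 1+t\gamma(v)>0, \tag{9}
$$

whenever $X+tvv^\top>0$. On that plane $q$ and $\gamma$ are quadratic, $q(v)\ge0$ has rank one for $v\ne0$, and independent vectors have independent values of $q$.

Call $v\in\mathbb R^n$ *idle* if $\Phi(X+tvv^\top)$ is constant in $t$, and *active* otherwise. If $v$ is active, then $\Phi(X+tvv^\top)-\Phi(X)=\pm ww^\top\ne0$ for some $t$. Choose $u\in\mathcal V_0$ with $q(u)$ independent of $ww^\top$. For small $s$ of the same sign as $t$, the values at $X+suu^\top$ and $X+tvv^\top$ are incomparable.

Thus every active $v$ lies in a regular plane, and (9) defines $q(v)$ and $\gamma(v)$ uniquely. In particular, *$\Phi$ is constant or injective on each line through a regular point.* Notice also that two active vectors with independent values of $q$ span a regular plane.

**Step 1: the idle vectors form a subspace.** Suppose that $v,z$ are idle and $u=v+z$ is active. For small $\varepsilon>0$, the point $X'=X+\varepsilon uu^\top$ is regular and $\Phi(X')\ne\Phi(X)$. Since $uu^\top\le2vv^\top+2zz^\top$, for $2\varepsilon\le s\le3\varepsilon$ we have

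$$
0<X-szz^\top\le X'-szz^\top\le X+2\varepsilon vv^\top .
$$

By (M), $\Phi(X'-szz^\top)=\Phi(X)$ for all such $s$. So $\Phi$ is neither constant nor injective on a line through $X'$, a contradiction.

**Step 2: most planes through an active vector are regular.** For active $u$, let $\mathcal N_u$ consist of the idle vectors and of the active $v$ with $q(v)$ proportional to $q(u)$. Take two independent vectors of $\mathcal N_u$, not both idle. Their span is not regular, so all its active vectors have proportional values of $q$, and it is contained in $\mathcal N_u$. Together with Step 1, this shows that $\mathcal N_u$ is a subspace. It is proper, because it does not contain $\mathcal V_0$. If $v\notin\mathcal N_u$, then $u$ and $v$ span a regular plane.

**Step 3: $q$ and $\gamma$ extend to quadratic maps on $\mathbb R^n$.** Choose a basis $u_1,\dots,u_n$ of active vectors. Choose an open box $\mathcal O$, with edges parallel to the $u_i$, that misses every $\mathcal N_{u_i}$. On $\mathcal O$, the functions $q$ and $\gamma$ are polynomials of degree at most two in each coordinate separately. By Lagrange interpolation they agree there with polynomials $\hat q$ and $\hat\gamma$. These are homogeneous of degree two, since $q$ and $\gamma$ are.

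Let $u$ be any active vector, and take $v\in\mathcal O\setminus\mathcal N_u$. On the regular plane spanned by $u$ and $v$, the maps $q-\hat q$ and $\gamma-\hat\gamma$ are quadratic and vanish near $v$. Hence they vanish at $u$.

By Lemma 2.2 and $q\ge0$, we have $\hat q(v)=A^\top vv^\top A$ with $\operatorname{rank}A\ge2$. Write $\hat\gamma(v)=v^\top Gv$. If $z$ is idle and $0\ne u\in\mathcal V_0$, then $z+u$ is an active vector of $\mathcal N_u$, so $A^\top z\in\mathbb R\,A^\top u$. Two independent choices of $u$ give $A^\top z=0$.

**Step 4: the signs.** The inequality in (9) holds for all active $v$, which form a dense set, and for all $t>-1/(v^\top X^{-1}v)$. Therefore $0\le G\le X^{-1}$. Let $\mathcal F$ have centre $X$ and data $\Phi(X),A,G$. In (3) we have $J=I$ and $R=I-B^\top XB\ge0$. Since $B$ has full column rank, $R_Y>0$ for all $Y>0$. Comparing (4) with (9) for active vectors, and using $A^\top z=0$ for idle ones, proves the lemma. ∎

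We can now prove the main result of this section.

**Theorem 4.1.** *Let $\Phi:\mathbb S^n_{++}\to\mathbb S^p$ satisfy (C) and (M). Then exactly one of the following holds.*

1. *The range of $\Phi$ is a chain.*
2. *$\Phi$ is a fractional map of rank at least two. It is the Riccati operator of a triple (3) with $R\ge0$ and $R_Y>0$ for all $Y>0$.*

*Proof:* By (4), the two cases exclude each other. Suppose that the range is not a chain. Lemma 3.1 provides a regular point $X$, and Lemma 4.1 provides a map $\mathcal F$. Let $\mathcal M$ be the set of regular points $Y$ such that $\Phi=\mathcal F$ at every positive definite matrix coherent with $Y$. Then $X\in\mathcal M$.

We claim that if $Y\in\mathcal M$, $A_Y^\top v\ne0$ and $Y'=Y\pm vv^\top>0$, then $Y'\in\mathcal M$. Since $\operatorname{rank}A_Y\ge2$, the vectors $u$ with $A_Y^\top u$ independent of $A_Y^\top v$ are dense. For such $u$, the slice through $Y$ determined by $u$ and $v$ is regular by (4). On this slice both $\Phi$ and $\mathcal F$ are fractional maps, and they agree on the lines through $Y$. By Lemma 2.4(3) they agree on the whole slice.

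Thus $Y'$ is regular, and $\Phi=\mathcal F$ on a dense set of lines through $Y'$. By Lemma 4.1 at $Y'$, on the lines through $Y'$ the map $\Phi$ agrees with a map that is continuous on $\mathbb S^n_{++}$. The claim follows.

Any $Z>0$ can be reached from $X$ by finitely many rank-one steps inside $\mathbb S^n_{++}$, first up to $X+Z$ and then down to $Z$. By perturbing the steps slightly, one after another, we can satisfy $A_Y^\top v\ne0$ at each of them. Hence $\mathcal M$ is dense.

Finally, choose $Z_\pm\in\mathcal M$ with $Z_-<Z<Z_+$. Then $\mathcal F(Z_-)\le\Phi(Z)\le\mathcal F(Z_+)$, and letting $Z_\pm\to Z$ gives $\Phi(Z)=\mathcal F(Z)$. ∎

**Remark 4.1.** The first case is essentially scalar, because a member of a chain is determined by its trace. More precisely, join $L$ to $U>L$ by $n$ increasing rank-one steps. Each value of $\Phi$ on $[L,U]$ lies between the images of two consecutive points, so these values lie on a polygonal path with at most $n$ edges.

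No finite list of parameters describes this case, since it contains $f(X)ww^\top$ for every monotone real function $f$. More than one edge can occur. For $n\ge2$, eigenvalue interlacing shows that

$$
X\mapsto\operatorname{diag}\big(\min\{\lambda_{\max}(X),1\},\ \max\{\lambda_{\min}(X),1\}\big)
$$

is an update map.

## 5 The Generalised Riccati Difference Equation

So far only ordinary inverses have appeared. The pseudo-inverse enters on the boundary of the cone. There we use continuity from above, a condition familiar from the axioms for operator means [6].

**Theorem 5.1.** *Let $\Phi:\mathbb S^n_+\to\mathbb S^p_+$ take two incomparable values on $\mathbb S^n_{++}$. Then $\Phi$ is the generalised Riccati operator of a Popov triple with $\Pi\ge0$ if and only if it satisfies (C), (M) and*

$$
\lim_{\varepsilon\downarrow0}\Phi(X+\varepsilon I)=\Phi(X)\qquad\text{for every singular }X\ge0. \tag{10}
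$$

*If $\Phi$ satisfies only (C) and (M), there is still a triple with $\Pi\ge0$ such that $\Phi\le\mathcal R$ on $\mathbb S^n_+$. For this triple, equality holds wherever $R_X$ is invertible, and this includes all $X>0$.*

*Proof:* Necessity is Lemma 2.3. Assume (C) and (M), and take the triple given by Theorem 4.1. For $Y>0$, the block $R_Y$ of $M_Y$ is positive definite and its Schur complement is $\Phi(Y)\ge0$. Hence $M_Y\ge0$, and letting $Y\to0$ gives $\Pi\ge0$.

For $X\ge0$, Lemma 2.3 gives

$$
\Phi(X)\le\Phi(X+\varepsilon I)=\mathcal R(X+\varepsilon I)\longrightarrow\mathcal R(X).
$$

Thus $\Phi\le\mathcal R$, with equality everywhere if (10) holds.

It remains to prove equality when $R_X>0$, without using (10). We argue by downward induction on $\operatorname{rank}X$. If $X$ is singular and $R_X>0$, then $X$ is not a pole and $\operatorname{rank}A_X\ge2$. Choose $v_1,v_2\notin\operatorname{im}X$ with $A_X^\top v_1$ and $A_X^\top v_2$ independent. The induction hypothesis applies to $X+tv_iv_i^\top$ for all $t>0$, and Lemma 2.5 gives $\Phi(X)=\mathcal R(X)$. ∎

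**Remark 5.1.** The pseudo-inverse thus selects the largest extension of an update map to the boundary. Other extensions can exist, so (10) cannot be omitted. Let $n=p=3$, $A=I$, $B=e_3$ and $\Pi=0$. Put $\Phi(X)=\mathcal R(X)+e_3e_3^\top$ if $X_{33}>0$, and $\Phi(X)=\mathcal R(X)$ if $X_{33}=0$. When $X\ge0$, $X_{33}=0$ and $v_3\ne0$, we have $\mathcal R(X+vv^\top)=\mathcal R(X)$. Hence $\Phi$ is an update map. It takes incomparable values on $\mathbb S^3_{++}$ and violates (10) at $X=0$.

The finite-time coincidence of [1, Theorem 5.1] can now be obtained without assuming any formula for the recursion. Moreover, one loss of rank, for one pair of matrices, forces a direction along which all solutions become constant.

**Corollary 5.1.** *Let $\Phi:\mathbb S^n_+\to\mathbb S^n_+$ satisfy (C), (M) and (10), take two incomparable values on $\mathbb S^n_{++}$, and have a fixed point $X_\circ$. Suppose that $\operatorname{rank}(\Phi(Y)-\Phi(Z))<\operatorname{rank}(Y-Z)$ for some $Y,Z>0$. Then there is a subspace $\mathcal U\ne\{0\}$ such that*

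$$
\big(\Phi^k(P)-X_\circ\big)\,\mathcal U=\{0\}\qquad\text{for all }P\ge0\text{ and }k\ge n .
$$

*Proof:* Use the triple (3) from Theorem 5.1, with centre $X$, and put $\mathcal U=\ker(A_{X_\circ})^n$. As in [1], iterating (2) shows that $\Phi^k(P)-X_\circ$ has the right factor $(A_{X_\circ})^k$.

By (2), the loss of rank implies that $A_Y$ or $A_Z$ is singular. Then $A$ is singular by Lemma 2.4(1), and so is $A_{X_\circ}=\big(I-BR_{X_\circ}^\dagger B^\top(X_\circ-X)\big)A$. ∎

## 6 Continuous maps and indefinite weights

We now drop (M). Let $\Omega\subseteq\mathbb S^n$ be open and connected, and let $\Phi:\Omega\to\mathbb S^p$ be continuous and satisfy (C). Any two points of an open order interval can be joined by finitely many rank-one steps inside it, by passing through a common upper bound. By connectedness, the same is true of $\Omega$.

A pair $(L,V)$, with $V=[u\;\,v]$ of rank two, is a *frame* if $[L,L+VV^\top]\subset\Omega$ and

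$$
\operatorname{rank}\big(\Phi(L+VV^\top)-\Phi(L)\big)=2,\qquad \Phi(L+uu^\top)\ne\Phi(L+vv^\top).
$$

By (C) this rank never exceeds two, so the frames form an open set.

**Lemma 6.1.** *If there is no frame, the range of $\Phi$ lies on countably many lines.*

*Proof:* Since $\Omega$ is a countable union of open order intervals, we may assume that it is one. Let $Y$ and $Y'=Y+uu^\top$ have different images. On a small interval $\mathcal I=(-\eta I,\eta I)$, the maps $H\mapsto\Phi(Y+H)$ and $H\mapsto\Phi(Y'+H)$ have disjoint ranges. Let $\ell(H)$ be the line through their values at $H$.

Suppose that $H$ and $H+vv^\top$ lie in $\mathcal I$, and put $L=Y+H$. Then $\Phi(L+uu^\top)\ne\Phi(L+vv^\top)$. As there is no frame, the distinct matrices $\Phi(L)$ and $\Phi(L+uu^\top+vv^\top)$ are coherent. By Lemma 2.1(2), all four values lie on one line. Hence $\ell(H+vv^\top)=\ell(H)$, and $\ell$ is constant on $\mathcal I$.

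Thus $Y$ and $Y'$ belong to the open set $\mathcal O$ of points that have a neighbourhood mapped into a line. Countably many lines cover $\Phi(\mathcal O)$. If $\Phi$ is not constant, start at any $Z\in\Omega$ and follow rank-one steps until the value first changes. The last point before the change lies in $\mathcal O$, so $\Phi(Z)\in\Phi(\mathcal O)$. ∎

**Lemma 6.2.** *If there is a frame, then $\Phi$ or $-\Phi$ agrees on a non-empty open set with a fractional map of rank at least two.*

*Proof:* Let $(L,[u\;\,v])$ be a frame and put $X_0=L+\frac12(uu^\top+vv^\top)$. For $X$ near $X_0$, $z$ near $u$ and $V=[z\;\,v]$, the pair $(X-\frac12VV^\top,V)$ is a frame. Apply Lemma 3.2(b) to $Z\mapsto\Phi\big(X+V(Z-\frac12I)V^\top\big)$. By (4),

$$
\Delta(t):=\Phi(X+tzz^\top)-\Phi(X)=\frac{t}{1+t\gamma}\,q\qquad(|t|<\tfrac12),
$$

where $\gamma$ and the rank-one matrix $q$ depend on $X$ and $z$. With $d(t)=\operatorname{tr}\Delta(t)$, we have

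$$
\frac{8}{\operatorname{tr}q}=\frac1{d(1/4)}-\frac1{d(-1/4)},\qquad q=\frac{\operatorname{tr}q}{d(1/4)}\,\Delta(1/4).
$$

So the directional derivative $q$ is continuous in $X$. The matrices $zz^\top$ with $z$ near $u$ span $\mathbb S^n$, and therefore $\Phi$ is continuously differentiable near $X_0$.

The quadratic map $z\mapsto\Phi'(X)[zz^\top]$ has values of rank one near $u$, and takes independent values at $u$ and $v$. By Lemma 2.2,

$$
\Phi'(X)[H]=\theta\,A(X)^\top HA(X).
$$

The sign $\theta$ is that of $\operatorname{tr}\Phi'(X)[I]\neq0$, so it is constant near $X_0$. Hence $\theta\Phi$ is monotone on some interval $(X_0-\eta I,X_0+\eta I)$. Its values at $X_0+tuu^\top$ and $X_0+tvv^\top$ are incomparable for small $t>0$.

The fractional map $\Gamma(Z)=X_0-\eta I+2\eta Z(I+Z)^{-1}$ is an update map from $\mathbb S^n_{++}$ onto this interval, and its inverse is fractional. Apply Theorem 4.1 to $\theta\Phi\circ\Gamma$ and compose with $\Gamma^{-1}$. ∎

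**Theorem 6.1.** *Let $\Omega\subseteq\mathbb S^n$ be open and connected, and let $\Phi:\Omega\to\mathbb S^p$ be continuous and satisfy (C). Suppose that the range of $\Phi$ does not lie on countably many lines. Then $\Phi$ or $-\Phi$ is the Riccati operator of a triple with symmetric, possibly indefinite, Popov matrix. Moreover, $R_Y$ is invertible and $\operatorname{rank}A_Y\ge2$ for all $Y\in\Omega$.*

*Proof:* By the two lemmas, after a change of sign if necessary, $\Phi$ agrees on a non-empty open set with a fractional map $\mathcal F$ of rank at least two. The poles of $\mathcal F$ form a closed nowhere dense set. Let $\mathcal O$ be the largest open subset of $\Omega$ that contains no poles and on which $\Phi=\mathcal F$.

Suppose that $Y\in\Omega$ is not a pole and is coherent with a point of $\mathcal O$. The lines through $Y$ in an open set of directions meet $\mathcal O$, so Lemma 2.5 gives $\Phi(Y)=\mathcal F(Y)$. The same applies to all points near $Y$, and hence $Y\in\mathcal O$.

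Any point of $\Omega$ is joined to $\mathcal O$ by finitely many rank-one steps. An arbitrarily small common translation moves all the points involved off the poles. Therefore $\mathcal O$ is dense in $\Omega$, and by continuity $\Phi=\mathcal F$ away from the poles.

It remains to show that $\Omega$ contains no pole. Let $X$ be the centre of $\mathcal F$, and suppose that $X+H\in\Omega$ and $(I+HG)z=0$ with $z\ne0$. Then $Gz\ne0$, so for every $z'$ near $z$ there is a symmetric $H'$ near $H$ with $H'Gz'=-z'$. We may therefore assume that $A^\top z\ne0$.

Put $Y_\varepsilon=X+H+\varepsilon I$. For small $\varepsilon>0$ this is not a pole, because $R_{Y_\varepsilon}=R_{X+H}+\varepsilon B^\top B$ and $B$ has full column rank. From $(I+(H+\varepsilon I)G)z=\varepsilon Gz$ we obtain $\varepsilon A_{Y_\varepsilon}^\top Gz=A^\top z$. Thus, for some $c>0$,

$$
\frac{d}{d\varepsilon}\operatorname{tr}\Phi(Y_\varepsilon)=\operatorname{tr}\big(A_{Y_\varepsilon}^\top A_{Y_\varepsilon}\big)\ge\frac{c}{\varepsilon^2}.
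$$

So $\Phi(Y_\varepsilon)$ is unbounded as $\varepsilon\downarrow0$, against continuity at $X+H$. Lemma 2.4 now gives the statement. ∎

**Remark 6.1.** Monotonicity and continuity cannot both be dropped. On $\mathbb S^n_{++}$, with $n\ge2$, put $\Phi(X)=Xe_1e_1^\top X$ if $\operatorname{tr}X=1$, and $\Phi(X)=0$ otherwise. Distinct coherent matrices have different traces, so (C) holds. The range is not a chain and does not lie on countably many lines, yet $\Phi$ vanishes on a dense set.

## 7 Concluding remarks

We have shown that the propagation of coincidences expressed by (2) comes close to defining the Riccati equation. A monotone map on the positive definite cone with this property is a Riccati operator unless its range is a chain. For such a map between the closed cones, continuity from above gives the generalised operator with a positive semidefinite Popov matrix. For continuous maps on connected open sets, the conclusion holds up to sign and with possibly indefinite weights, unless the range lies on countably many lines. We have not classified the maps that are neither monotone nor continuous, and we have not treated complex Hermitian matrices.

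## References

[1] A. Ferrante and L. Ntogramatzidis, A reduction technique for generalised Riccati difference equations, arXiv:1305.5311, 2013.

[2] A. Ferrante and H. K. Wimmer, Order reduction of discrete-time algebraic Riccati equations with singular closed loop matrix, *Operators and Matrices* 1 (2007), 61–70.

[3] M. Gevers and T. Kailath, Constant, predictable and degenerate directions of the discrete-time Riccati equation, *Automatica* 9 (1973), 699–711.

[4] L.-K. Hua, Geometry of symmetric matrices over any field with characteristic other than two, *Annals of Mathematics* 50 (1949), 8–31.

[5] W.-L. Huang and P. Šemrl, Adjacency preserving maps on hermitian matrices, *Canadian Journal of Mathematics* 60 (2008), 1050–1066.

[6] F. Kubo and T. Ando, Means of positive linear operators, *Mathematische Annalen* 246 (1980), 205–224.

[7] P. Legiša, Adjacency preserving mappings on real symmetric matrices, arXiv:0711.2413, 2007.

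[8] M. H. Lim, Linear mappings on second symmetric product spaces that preserve rank less than or equal to one, *Linear and Multilinear Algebra* 26 (1990), 187–193.

[9] M. Morf, G. S. Sidhu and T. Kailath, Some new algorithms for recursive estimation in constant, linear, discrete-time systems, *IEEE Transactions on Automatic Control* 19 (1974), 315–323.

[10] M. Mori and P. Šemrl, Loewner's theorem for maps on operator domains, arXiv:2006.04488, 2020.

[11] M. Mori and P. Šemrl, Optimal version of the fundamental theorem of chronogeometry, arXiv:2406.18874, 2024.

[12] Yu. A. Neretin, Conformal geometry of symmetric spaces and generalized linear-fractional maps of Krein–Shmul'yan, *Sbornik: Mathematics* 190 (1999), 255–283.

[13] L. Ntogramatzidis and A. Ferrante, The discrete-time generalized algebraic Riccati equation: order reduction and solutions' structure, arXiv:1409.6409, 2014.

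[14] D. Rappaport and L. M. Silverman, Structure and stability of discrete-time optimal systems, *IEEE Transactions on Automatic Control* 16 (1971), 227–233.

[15] P. Šemrl, Order embeddings of real matrix domains, arXiv:2606.20126, 2026.
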